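\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,dsfont,amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\SD}{\mathrm{SD}}

\title{\textbf{The exact region between Chatterjee's rank correlation and Spearman's footrule for stochastically decreasing copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel showed that Chatterjee's rank correlation $\xi$ and Spearman's footrule $\psi$ of stochastically increasing copulas fill the region $\xi\le\psi\le\sqrt\xi$, and left the stochastically decreasing case open. We settle this case, which completes the region for stochastically monotone copulas. Our main result is the inequality $\psi\le-\xi/2$ for all stochastically decreasing copulas. For each value of $\xi$, exactly one of them attains equality. The proof reduces the problem to an inequality for four ordered distribution functions. We describe the opposite boundary by a linear integral equation. As a consequence of the main result, stochastically increasing copulas satisfy the additional sharp bound $\xi+2\psi\le3\gamma$, and hence $\xi\le\gamma$, where $\gamma$ is Gini's gamma.
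\end{abstract}

\section{Introduction}\label{sec:intro}

We write $\CC$ for the set of bivariate copulas, and $\Pi(u,v)=uv$, $M(u,v)=\min\{u,v\}$ and $W(u,v)=(u+v-1)_+$ for the independence copula and the Fr\'echet bounds, see \cite{nelsen}. \emph{Chatterjee's rank correlation} \cite{chatterjee,dette} and \emph{Spearman's footrule} \cite{genest} of $C\in\CC$ are
\begin{equation}\label{eq:def}
\xi(C):=6\int_0^1\!\!\int_0^1(\partial_1C(t,v))^2\de t\de v-2,
\qquad
\psi(C):=6\int_0^1C(v,v)\de v-2 .
\end{equation}
For $(U,V)\sim C$, the number $\xi(C)\in[0,1]$ describes how close $V$ is to a function of $U$, while $\psi(C)=1-3\E|U-V|\in[-\frac12,1]$ describes how close $V$ is to $U$ itself. A copula is \emph{stochastically increasing} (SI) if every section $C(\cdot,v)$ is concave, and \emph{stochastically decreasing} (SD) if every such section is convex. These two convex classes are denoted by $\CC_\SI$ and $\CC_\SD$, and their images under $C\mapsto(\xi(C),\psi(C))$ by $\mathcal R_\SI$ and $\mathcal R_\SD$.

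The closest earlier work is Rockel's paper \cite{source}. It proves that $\psi\le\sqrt\xi$ on $\CC$ and, using an inequality of Siburg and Strothmann \cite{siburg}, that
\begin{equation}\label{eq:SI}
\mathcal R_\SI=\{(x,y)\in[0,1]^2\mid x\le y\le\sqrt x\},
\end{equation}
see \cite[Thms.~2.1 and 2.4]{source}. Exact regions of $\xi$ are also known with Spearman's rho \cite{xirho}, Blest's coefficient \cite{blest} and Blomqvist's beta \cite{xibeta}, in the last case also over $\CC_\SI$ and $\CC_\SD$. For a measure of concordance such as Blomqvist's beta, the SD region is the mirror image of the SI region. The footrule has no such symmetry, and $\mathcal R_\SD$ is left open in \cite[Rem.~2.6(e)]{source}. The best upper bound on $\CC_\SD$ that we could extract from the literature passes through Kendall's tau. One has $\xi\le-\tau$ on $\CC_\SD$ by \cite[Thm.~1.1]{kendall} and $\psi\le\frac34\tau+\frac14$ on $\CC$ by \cite[Thm.~4]{kokol}. Since SD copulas lie below $\Pi$, this gives
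\begin{equation}\label{eq:old}
\psi\le\min\{0,\tfrac14(1-3\xi)\}\qquad\text{on }\CC_\SD .
\end{equation}

We prove the sharp bound $\psi\le-\xi/2$, which is strictly stronger than \eqref{eq:old} whenever $0<\xi<1$, and we extend \eqref{eq:SI} to all stochastically monotone copulas by showing that
\[
\mathcal R_\SD=\{(x,y)\mid-\tfrac12\le y\le0,\ \Xi(y)\le x\le-2y\}
\]
for a function $\Xi$ determined in Section~\ref{sec:lower}.

The new bound differs in nature from those in \eqref{eq:SI}. With $h=\partial_1C$, it reads
\begin{equation}\label{eq:hform}
\int_0^1\!\!\int_0^1h(t,v)\bigl(1-h(t,v)\bigr)\de t\de v\ \ge\ 2\int_0^1\bigl(C(v,v)-W(v,v)\bigr)\de v .
\end{equation}
The inequality $\xi\le\psi$ on $\CC_\SI$ holds for each $v$ before integration. In contrast, for $C=\Pi$ and $v=\frac12$ the two $v$-integrands in \eqref{eq:hform} are $\frac14$ and $\frac12$. A proof therefore has to link different values of $v$. We do this by following the level sets of $h$ as $v$ increases.

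\begin{lemma}[Level sets of an SD copula]\label{lem:levels}
Let $C\in\CC_\SD$, let $h(t,v)$ be the right derivative of $C(\cdot,v)$ at $t\in(0,1)$, and for $p\in(0,1)$ let $G_p(v)$ be the Lebesgue measure of $\{t\mid h(t,v)\ge p\}$. Then $G_p$ is a distribution function with $G_p(0)=0$ and $G_p(1)=1$, and $G_p\ge G_q$ for $p<q$. Moreover,
\begin{enumerate}[(i)]
\item $\int_0^1G_p(v)\de p=v$ for all $v\in[0,1]$,
\item $C(u,v)=\int_0^1(u+G_p(v)-1)_+\de p$ for all $u,v\in[0,1]$,
\item $1-\xi(C)=6\iint h(1-h)\de t\de v=6\iint_{p<q}\int_0^1(G_p-G_q)\de v\de p\de q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ is non-decreasing in both arguments, with $h(t,0)=0$ and $h(t,1)=1$. By convexity, $h(t,\cdot)$ is an infimum of continuous difference quotients. It is thus upper semicontinuous, hence right-continuous, and the first assertions follow. The set $\{t\mid h(t,v)\ge p\}$ is an interval with endpoints $1-G_p(v)$ and $1$. Integrating $h=\int_0^1\1_{\{h\ge p\}}\de p$ over $t\in(0,u)$ gives (ii), and $u=1$ gives (i). For (iii), use $\iint h=\frac12$ and $h(1-h)=\iint_{p<q}\1_{\{p\le h<q\}}\de p\de q$.
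\end{proof}

By (i), Lebesgue measure is a mixture of the laws $G_p$. Expanding $\mathrm dv$ into such a mixture is an idea from the proof of $\xi\le\tau$ on $\CC_\SI$ in \cite{kendall}, where it leads to an inequality for two conditional distribution functions $h(t,\cdot)$. We apply it to the functions $G_p$ instead, and need an inequality for four of them.

Section~\ref{sec:upper} contains the main inequality, its equality cases and its consequences for SI copulas. Section~\ref{sec:lower} supplies the lower boundary and assembles $\mathcal R_\SD$ in Theorem~\ref{thm:region}. The inequality for four distribution functions is proved in the appendix.

\section{Upper boundary for SD copulas}\label{sec:upper}

For $s\in(0,1]$ and $\ell=(1-s)/2$, define
\[
D_s(u,v):=\begin{cases}(u-\ell)(v-\ell)/s,&(u,v)\in[\ell,1-\ell]^2,\\ W(u,v),&\text{otherwise,}\end{cases}
\]
and put $D_0:=W$. The copula $D_s$ spreads mass $s$ uniformly over a centred square and places the rest on the antidiagonal. For $\ell<v<1-\ell$, the function $\partial_1D_s(\cdot,v)$ takes the values $0$, $(v-\ell)/s$ and $1$ on $(0,\ell)$, $(\ell,1-\ell)$ and $(1-\ell,1)$. Hence $D_s$ is SD, and Lemma~\ref{lem:levels}(iii) and \eqref{eq:def} give
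\begin{equation}\label{eq:Ds}
\xi(D_s)=1-s^2,\qquad\psi(D_s)=-\tfrac12(1-s^2).
\end{equation}

\begin{theorem}[Largest footrule of an SD copula with given $\xi$]\label{thm:main}
Every $C\in\CC_\SD$ satisfies
\[
\psi(C)\le-\tfrac12\,\xi(C),
\]
with equality if and only if $C=D_s$ for some $s\in[0,1]$. Thus, for each $x\in[0,1]$, the maximum of $\psi$ over the SD copulas with $\xi=x$ is $-x/2$, and $D_{\sqrt{1-x}}$ is the only maximizer.
\end{theorem}

\begin{proof}
\emph{Step 1: A formula for the difference.}
With $G_p$ as in Lemma~\ref{lem:levels}, put
\[
z_p:=\inf\{v\in[0,1]\mid v+G_p(v)\ge1\},\qquad\bar z:=\int_0^1z_p\de p .
\]
The map $p\mapsto z_p$ is non-decreasing. Lemma~\ref{lem:levels}(ii) and $\int_z^1(2v-1)\de v=\frac14-(z-\frac12)^2$ yield
\[
\int_0^1C(v,v)\de v=\int_0^1\!\!\int_0^1\1_{\{z_p<v\}}\bigl(G_p(v)-v\bigr)\de p\de v+\frac14-\int_0^1\bigl(z_p-\tfrac12\bigr)^2\de p .
\]
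We use the covariance identity $\int fg-\int f\int g=\iint_{p<q}(f(p)-f(q))(g(p)-g(q))\de p\de q$ twice. Together with Lemma~\ref{lem:levels}(i), it gives
\begin{align*}
\int_0^1\1_{\{z_p<v\}}\bigl(G_p(v)-v\bigr)\de p&=\iint_{p<q}\1_{(z_p,z_q]}(v)\bigl(G_p(v)-G_q(v)\bigr)\de p\de q,\\
\int_0^1\bigl(z_p-\tfrac12\bigr)^2\de p&=\bigl(\bar z-\tfrac12\bigr)^2+\iint_{p<q}(z_q-z_p)^2\de p\de q .
\end{align*}
Combining these formulas with Lemma~\ref{lem:levels}(iii), we obtain
\begin{equation}\label{eq:two}
\frac{-2\psi(C)-\xi(C)}{12}=\bigl(\bar z-\tfrac12\bigr)^2+\iint_{p<q}\Bigl[(z_q-z_p)^2+\int_0^1\bigl(\tfrac12-\1_{(z_p,z_q]}\bigr)(G_p-G_q)\de v\Bigr]\de p\de q .
\end{equation}

\emph{Step 2: Symmetrization.}
By Lemma~\ref{lem:levels}(i), the square bracket in \eqref{eq:two} is the integral over $(r,r')\in(0,1)^2$ of
\[
\bigl(G_r(z_q)-G_r(z_p)\bigr)\bigl(G_{r'}(z_q)-G_{r'}(z_p)\bigr)+\frac12\int\bigl(\tfrac12-\1_{(z_p,z_q]}\bigr)(G_p-G_q)\de(G_r+G_{r'}).
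\]
Arrange $p,q,r,r'$ in increasing order as $p_1<p_2<p_3<p_4$. There are six positions for the pair $p<q$, and two orders of $r,r'$ for each of them. Therefore
\begin{equation}\label{eq:four}
\frac{-2\psi(C)-\xi(C)}{12}=\bigl(\bar z-\tfrac12\bigr)^2+\int_{p_1<p_2<p_3<p_4}K(p_1,p_2,p_3,p_4)\de p_1\cdots\de p_4,
\end{equation}
where $K(p_1,\dots,p_4)$ is the expression \eqref{eq:K} in the appendix with $F_i=G_{p_i}$ and $z_i=z_{p_i}$.

For each fixed $v$, Lemma~\ref{lem:levels}(i) gives $\int_0^1(G_q(v)-G_q(v-))\de q=0$. Since each $G_p$ has at most countably many jumps, $G_p$ and $G_q$ have no common jump for almost every $(p,q)$. Lemma~\ref{lem:four} thus shows that $K\ge0$ almost everywhere, and the inequality follows.

\emph{Step 3: Equality.}
The copulas $D_s$ attain equality by \eqref{eq:Ds}. Conversely, suppose that \eqref{eq:four} vanishes. Then $\bar z=\frac12$ and $K=0$ almost everywhere. For $0<p<q<1$, put $\Gamma(p,q):=G_q(z_p)$. This function is non-decreasing in $p$ and non-increasing in $q$, and Lemma~\ref{lem:four} gives $\Gamma(p_1,p_4)=\Gamma(p_2,p_3)$ for almost every increasing quadruple. Given pairs $p<q$ and $p'<q'$, choose such a quadruple with $p_1<\min\{p,p'\}$, $p<p_2<p_3<q$ and $p_4>\max\{q,q'\}$. Then
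\[
\Gamma(p,q)\le\Gamma(p_2,p_3)=\Gamma(p_1,p_4)\le\Gamma(p',q').
\]
Hence $\Gamma$ is a constant $\ell$. The same argument with reversed inequalities shows that $G_p(z_q)$ is a constant $m$ for $p<q$. By Lemma~\ref{lem:levels}(i),
\[
z_r=\int_0^1G_p(z_r)\de p=rm+(1-r)\ell,\qquad r\in(0,1).
\]
As $z_r$ is non-decreasing with mean $\frac12$, we get $m=1-\ell$ and $s:=1-2\ell\in[0,1]$. Now Lemma~\ref{lem:levels}(ii) gives
\[
C(u,\ell+rs)=r(u-\ell)_++(1-r)(u+\ell-1)_+=D_s(u,\ell+rs),
\]
so $C=D_s$ on the strip $[0,1]\times[\ell,1-\ell]$. In particular, $C(\ell,\ell)=0$ and $C(1-\ell,1-\ell)=1-2\ell$. The diagonal of a copula is non-decreasing, $2$-Lipschitz and at least that of $W$, so $C$ and $D_s$ have the same diagonal. Thus $\psi(C)=\psi(D_s)$, and then $\xi(C)=\xi(D_s)$ by assumption. Lemma~\ref{lem:levels}(iii) now forces $h\in\{0,1\}$ almost everywhere outside the strip. Since $h(\cdot,v)$ is non-decreasing with integral $v$, this means that $C=W$ there. Hence $C=D_s$.
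\end{proof}

Theorem~\ref{thm:main} also adds a constraint to \eqref{eq:SI} within the SI class. Let $\check C(u,v):=u-C(u,1-v)$ be the copula of $(U,1-V)$. \emph{Gini's gamma} is
\begin{equation}\label{eq:gamma}
\gamma(C):=4\int_0^1\bigl(C(u,u)+C(u,1-u)\bigr)\de u-2=\tfrac23\bigl(\psi(C)-\psi(\check C)\bigr).
\end{equation}
Note that $\check D_s$ is the ordinal sum with a single summand $\Pi$ on the centred interval of length $s$.

\begin{corollary}\label{cor:gamma}
Every $C\in\CC_\SI$ satisfies
\[
\xi(C)+2\psi(C)\le3\gamma(C)\qquad\text{and}\qquad\xi(C)\le\gamma(C).
\]
In either inequality, equality holds if and only if $C=\check D_s$ for some $s\in[0,1]$. Consequently, $\xi\le|\gamma|$ on $\CC_\SI\cup\CC_\SD$, and this is sharp at every value of $\xi$.
\end{corollary}

\begin{proof}
The map $C\mapsto\check C$ exchanges $\CC_\SI$ and $\CC_\SD$, preserves $\xi$ and changes the sign of $\gamma$. By \eqref{eq:gamma}, the first inequality and its equality cases are Theorem~\ref{thm:main} for $\check C$. Since $\xi(C)\le\psi(C)$ by \eqref{eq:SI}, the second inequality follows, and equality in it implies equality in the first. Finally, $\psi(\check D_s)=1-s^2$, so $\gamma(\check D_s)=1-s^2=\xi(\check D_s)$.
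\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item The bound $\xi\le\gamma$ can be stronger than both $\xi\le\psi$ from \cite{source} and $\xi\le\tau$ from \cite{kendall}. Take $f(u)=\min\{u,\frac{1-u}3\}$ and $g(v)=(\min\{v,\frac14-v\})_+$. Then $uv+f(u)g(v)$ is an SI copula with
\[
\gamma=\tfrac1{96}\ <\ \psi=\tfrac3{256}\ <\ \tau=\tfrac1{64}.
\]
\item In Theorem~\ref{thm:main}, the SD property cannot be weakened to negative quadrant dependence. The copula that equals $\min\{u,v\}-\frac14$ on $[\frac14,\frac34]^2$ and $W$ elsewhere lies below $\Pi$, but has $\xi=1$ and $\psi=-\frac18$.
\item For any $C\in\CC$, rearranging each $\partial_1C(\cdot,v)$ in non-increasing order gives an SI copula $C^\uparrow$, see \cite{rearranged}, and does not change $\xi$. Thus $\xi(C)\le\gamma(C^\uparrow)$. In the terminology of \cite{rearranged}, the rearranged Gini's gamma dominates $\xi$ for all copulas.
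\end{enumerate}
\end{remark}

\section{Lower boundary and SD region}\label{sec:lower}

As observed in \cite[Rem.~2.6(e)]{source}, the lower boundary of $\mathcal R_\SD$ is that of the region over all copulas, which is estimated from both sides in \cite[Sec.~3]{source}. To complete the description of $\mathcal R_\SD$, we minimize $\xi+2a\psi$ for $a>0$. The argument uses the Fenchel--Young inequality in the manner of optimal transport duality, a method applied to the footrule and Spearman's rho in \cite{rhofoot}.

\subsection{A family of minimizers}

Throughout, $U$ and $P$ are independent and uniform on $(0,1)$. Fix $a>0$ and define, for continuous $w\colon[0,1]\to\mathbb R$,
\begin{equation}\label{eq:T}
(T_aw)(p):=\frac1a\int_p^{p+a}\min\{s,1\}\de s-\int_0^1\Bigl(1-\frac{|p-r|}a\Bigr)_+w(r)\de r .
\end{equation}
This affine map is a contraction in the supremum norm, with constant
\[
\kappa_a:=\max_{p\in[0,1]}\int_0^1(1-|p-r|/a)_+\de r<1 .
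\]
Let $w_a$ be its fixed point. If $0\le w\le1$, then $P+a\1_{\{U<w(P)\}}$ has the continuous distribution function
\begin{equation}\label{eq:H}
H(s)=\min\{s,1\}-\int_0^1\1_{\{r\le s<r+a\}}w(r)\de r,\qquad s\ge0,
\end{equation}
and Fubini's theorem gives
\begin{equation}\label{eq:average}
(T_aw)(p)=\frac1a\int_p^{p+a}H(s)\de s .
\end{equation}
So $T_a$ preserves the closed set of non-decreasing continuous functions with values in $[0,1]$, and $w_a$ belongs to this set. Let $H_a$ be the function \eqref{eq:H} for $w=w_a$, and put
\[
S_a:=P+a\1_{\{U<w_a(P)\}},\qquad V_a:=H_a(S_a).
\]
Then $V_a$ is uniform, non-decreasing in $P$ and non-increasing in $U$. The distribution function $L_a$ of $(U,V_a)$ is therefore an SD copula.

\begin{proposition}[Minimizers of $\xi+2a\psi$]\label{prop:min}
For $a>0$, the copula $L_a$ is the only minimizer of $\xi+2a\psi$ on $\CC$. With $I_a:=\int_0^1w_a(p)H_a(p+a)\de p$, one has
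\begin{equation}\label{eq:values}
\psi(L_a)=1+3\int_0^1w_a^2\de p-6I_a,\qquad
\xi(L_a)=6\int_0^{1+a}H_a^2\de s+12aI_a-6a-2 .
\end{equation}
\end{proposition}

\begin{proof}
Using conditional quantiles, write any $C\in\CC$ as the distribution function of $(U,V)$ with $V=f(U,P)$ and $f$ non-decreasing in its second argument. For any such representation and almost every $(t,v)$, the set $\{p\mid f(t,p)\le v\}$ is an initial interval of length $\partial_1C(t,v)$. Hence $(\partial_1C(t,v))^2=\int_0^12p\1_{\{f(t,p)\le v\}}\de p$, and \eqref{eq:def} becomes
\begin{equation}\label{eq:linear}
\xi(C)=4-12\,\E[PV],\qquad\psi(C)=4-6\,\E\max\{U,V\}.
\end{equation}
We thus have to maximize $\E[PV+a\max\{U,V\}]$.

Let $\Lambda(s):=\int_0^sH_a$ and $\Lambda^*(v):=\max_{0\le s\le1+a}(sv-\Lambda(s))$. The function $\Lambda$ is convex and differentiable. So for $0<s<1+a$ we have $sv\le\Lambda(s)+\Lambda^*(v)$, with equality exactly when $v=H_a(s)$. By \eqref{eq:average}, $\Lambda(p+a)=\Lambda(p)+aw_a(p)$. For $p\in(0,1)$ it follows that
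\begin{equation}\label{eq:dual}
pv+a\max\{u,v\}=\max\{pv+au,(p+a)v\}\le\Lambda^*(v)+\Lambda(p)+a\max\{u,w_a(p)\}.
\end{equation}
If $u>w_a(p)$, only the term $pv+au$ can reach the bound, and it does so exactly when $v=H_a(p)$. If $u<w_a(p)$, only $(p+a)v$ can reach it, and it does so exactly when $v=H_a(p+a)$. At $(u,p,v)=(U,P,V)$, the expectation of the right-hand side of \eqref{eq:dual} does not depend on $C$. Therefore the maximum is attained precisely when $V=V_a$ almost surely.

The equality cases also show that $\max\{U,V_a\}$ equals $U$ if $U>w_a(P)$ and $H_a(P+a)$ if $U<w_a(P)$. Hence
\[
\E\max\{U,V_a\}=I_a+\frac12\int_0^1(1-w_a^2)\de p,\qquad
\E[PV_a]=\E[S_aH_a(S_a)]-aI_a .
\]
Since $\E[S_aH_a(S_a)]=\frac12\int_0^{1+a}(1-H_a^2)\de s$, formula \eqref{eq:linear} gives \eqref{eq:values}.
\end{proof}

For every $a>0$, iterating \eqref{eq:T} yields $w_a$ at a geometric rate. We leave the solution in this form for $a<1$. For $a\ge1$, it has a short closed form.

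\begin{proposition}[Closed form for $a\ge1$]\label{prop:closed}
Let $a\ge1$ and $\theta:=1/\sqrt{2a}$. Then
\[
w_a(p)=\frac12+\frac{\theta\sinh(\theta(2p-1))}{2\cosh\theta},
\]
and
\[
\xi(L_a)=-\frac14+\frac38\Bigl(\frac{\tanh\theta}\theta+\frac1{\cosh^2\theta}\Bigr),\qquad
\psi(L_a)=-\frac12+\frac38\Bigl(\theta\tanh\theta-\frac{\theta^2}{\cosh^2\theta}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $w$ be the stated function. It has values in $[0,1]$ and satisfies $w(1-p)=1-w(p)$. The function $H$ in \eqref{eq:H} thus equals $\frac12$ on $[1,a]$, satisfies $H(1+a-s)=1-H(s)$, and is given by
\[
H(p)=\int_0^p(1-w),\qquad H(p+a)=\frac12+\int_0^pw,\qquad p\in[0,1].
\]
By \eqref{eq:average},
\[
(T_aw)''=\frac{2w-1}a=w'',\qquad(T_aw)'(0)=\frac1{2a}=w'(0),\qquad(T_aw)(\tfrac12)=\tfrac12=w(\tfrac12).
\]
Hence $w=w_a$, and $I_a=\frac12(H(1+a)^2-H(a)^2)=\frac38$. From $H(p+a)+H(p)=\frac12+p$ and $H(p+a)-H(p)=aw'(p)$ we obtain
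\[
\int_0^{1+a}H^2\de s=\frac{a-1}4+\frac{13}{24}+\frac1{16}\Bigl(\frac{\tanh\theta}\theta+\frac1{\cosh^2\theta}\Bigr).
\]
Finally, $\int_0^1w^2=\frac14+\frac18(\theta\tanh\theta-\theta^2/\cosh^2\theta)$. Insert these values into \eqref{eq:values}.
\end{proof}

\subsection{The exact SD region}

Put $L_0:=\Pi$, and let $L_\infty$ be the SD copula with density $2$ on $([0,\frac12]\times[\frac12,1])\cup([\frac12,1]\times[0,\frac12])$. By \cite[Thm.~3.4]{source}, $L_\infty$ is the only minimizer of $\xi$ among copulas with $\psi=-\frac12$, and $\xi(L_\infty)=\frac12$.

\begin{theorem}[Exact $(\xi,\psi)$-region of SD copulas]\label{thm:region}
The rule $\Xi(\psi(L_a)):=\xi(L_a)$, $a\in[0,\infty]$, defines a function on $[-\frac12,0]$, and
\[
\mathcal R_\SD=\{(x,y)\mid-\tfrac12\le y\le0,\ \Xi(y)\le x\le-2y\}.
\]
The point $(-2y,y)$ is attained in $\CC_\SD$ only by $D_{\sqrt{1+2y}}$, and $(\Xi(y),y)$ only by the copula $L_a$ with $\psi(L_a)=y$.
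\end{theorem}

\begin{proof}
We first show that $a\mapsto\psi(L_a)$ has range $[-\frac12,0]$. Its values lie in this interval because $L_a$ is SD. As $b\to a\in(0,\infty)$, formula \eqref{eq:T} and $0\le w_b\le1$ give
\[
\|w_a-w_b\|_\infty\le(1-\kappa_a)^{-1}\|T_aw_b-T_bw_b\|_\infty\to0 .
\]
By \eqref{eq:H} and \eqref{eq:values}, $\psi(L_a)$ is therefore continuous on $(0,\infty)$. Comparing $L_a$ with $\Pi$ and with $W$ in Proposition~\ref{prop:min} yields
\[
\xi(L_a)\le-2a\psi(L_a)\le a,\qquad\psi(L_a)\le-\frac12+\frac1{2a}.
\]
Moreover, $\psi^2\le\xi$ on $\CC$ by the Cauchy--Schwarz inequality, because $\psi(C)=6\iint(\partial_1C-v)(\1_{\{t\le v\}}-v)$ and $\xi(C)=6\iint(\partial_1C-v)^2$. So $\psi(L_a)$ tends to $0$ as $a\to0$ and to $-\frac12$ as $a\to\infty$, which proves the claim.

For every $a\in[0,\infty]$, the copula $L_a$ is the only minimizer of $\xi$ among copulas with footrule $\psi(L_a)$. This follows from Proposition~\ref{prop:min} for $0<a<\infty$, was recalled above for $a=\infty$, and holds for $a=0$ because $\xi$ vanishes only at $\Pi$. Hence $\Xi$ is well defined. Together with Theorem~\ref{thm:main}, we obtain the inclusion ``$\subseteq$'' and both uniqueness statements.

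For the reverse inclusion we interpolate as in the proof of \cite[Thm.~2.4]{source}. Fix $y=\psi(L_a)$. The mixtures $(1-\lambda)L_a+\lambda D_{\sqrt{1+2y}}$, $\lambda\in[0,1]$, are SD and have footrule $y$. Their value of $\xi$ is a polynomial in $\lambda$ that runs from $\Xi(y)$ to $-2y$, so it takes every value in between.
\end{proof}

\appendix
\section{Appendix}

We prove the inequality on which Theorem~\ref{thm:main} rests. The notation is independent of the preceding sections.

\begin{lemma}[Four ordered distribution functions]\label{lem:four}
Let $F_1\ge F_2\ge F_3\ge F_4$ be distribution functions with $F_i(0)=0$ and $F_i(1)=1$, no two of which have a common jump, and let $0\le z_1\le z_2\le z_3\le z_4\le1$. Define
\begin{equation}\label{eq:K}
K:=\sum_{i<j}\Bigl[2\bigl(F_k(z_j)-F_k(z_i)\bigr)\bigl(F_l(z_j)-F_l(z_i)\bigr)+\int\bigl(\tfrac12-\1_{(z_i,z_j]}\bigr)(F_i-F_j)\de(F_k+F_l)\Bigr],
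\end{equation}
where $\{k,l\}=\{1,2,3,4\}\setminus\{i,j\}$ in each of the six summands. Then $K\ge0$. If $K=0$, then $F_4(z_1)=F_3(z_2)$ and $F_2(z_3)=F_1(z_4)$.
\end{lemma}

\begin{proof}
We write the integrals as a line integral, bound it in terms of finitely many increments, and show that the resulting expression is non-negative.

\emph{Step 1: Passage to a path.}
Let $\sigma:=F_1+\dots+F_4$. Define $x\colon[0,4]\to[0,1]^4$ by $x_i(\sigma(v))=F_i(v)$, interpolating linearly across the jumps. The coordinates of $x$ are non-decreasing and Lipschitz, run from $0$ to $1$, and satisfy $x_1\ge x_2\ge x_3\ge x_4$. Put $t_i:=\sigma(z_i)$, $t_0:=0$ and $t_5:=4$.

In \eqref{eq:K}, the coefficient of $\mathrm dF_k$ does not involve $F_k$, and during a jump only one coordinate moves. The sum of the integrals is therefore the line integral $\sum_{m=0}^4\int_{t_m}^{t_{m+1}}\omega_m$ along $x$, where
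\[
\omega_m:=\sum_{i<j}\bigl(\tfrac12-\1_{\{i\le m<j\}}\bigr)(x_i-x_j)(\mathrm dx_k+\mathrm dx_l).
\]
Collecting terms gives
\begin{align*}
\omega_0&=(x_2-x_4)\de x_1+(x_1-x_4)(\mathrm dx_2+\mathrm dx_3)+(x_1-x_3)\de x_4,\\
\omega_1&=(x_2-x_4)\de x_1-(x_1-x_3)\de x_2-(x_1-x_2)(\mathrm dx_3+\mathrm dx_4),\\
\omega_2&=-(x_2-x_3)\de x_1-(x_1-x_3)\de x_2-(x_2-x_4)\de x_3-(x_2-x_3)\de x_4 .
\end{align*}
Let $\omega_2'$ consist of the first two terms of $\omega_2$, and put
\[
J:=\int_0^{t_1}\omega_0+\int_{t_1}^{t_2}\omega_1+\int_{t_2}^{t_3}\omega_2' .
\]
The reversed data $x_i^*(t):=1-x_{5-i}(4-t)$ and $t_i^*:=4-t_{5-i}$ have the same properties as $x_i$ and $t_i$. A star on any quantity means that it is computed from the reversed data. Reversal exchanges $\omega_m$ with $\omega_{4-m}$ and $\omega_2'$ with $\omega_2-\omega_2'$, so the whole line integral equals $J+J^*$.

Introduce the non-negative numbers
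\begin{gather*}
b_0:=(x_2-x_3)(t_1),\qquad c_0:=(x_3-x_4)(t_1),\\
a:=(x_1-x_2)(t_2),\qquad b:=(x_2-x_3)(t_2),\qquad c:=(x_3-x_4)(t_2),\\
d_i:=x_i(t_2)-x_i(t_1),\qquad e_i:=x_i(t_3)-x_i(t_2),\\
B:=x_2(t_3)-x_3(t_2),\qquad n:=\bigl(x_4(t_2)-x_2(t_1)\bigr)_+ .
\end{gather*}
Then $B^*=B$ and $c^*=(x_1-x_2)(t_3)$, and
\begin{equation}\label{eq:rel}
\begin{gathered}
b=b_0+d_2-d_3,\qquad c=c_0+d_3-d_4,\qquad B=b+e_2,\qquad c^*=a+e_1-e_2,\\
n=(d_4-b_0-c_0)_+\le\min\{d_2,d_4\}.
\end{gathered}
\end{equation}
For $(i,j)=(1,2),(2,3),(3,4),(1,3),(2,4),(1,4)$, the products of increments in \eqref{eq:K} are
\begin{gather*}
d_3d_4,\qquad e_1e_1^*,\qquad d_3^*d_4^*,\qquad(d_2+e_2)(d_4+e_1^*),\\
(d_2^*+e_2^*)(d_4^*+e_1),\qquad(d_2+e_2+d_3^*)(d_2^*+e_2^*+d_3).
\end{gather*}
With $N:=d_3d_4+(d_2+e_2)(d_3+d_4)$ and $S:=d_2+e_1+e_2$, we thus have
\begin{equation}\label{eq:split}
K=(J+2N)+(J^*+2N^*)+2SS^*+2d_3d_3^* .
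\end{equation}

\emph{Step 2: A lower bound for $J$.}
Let $\Phi(x):=(x_1-x_4)(x_2-x_4)+\frac12(x_3-x_4)^2$. Then
\begin{align*}
\omega_0-\mathrm d\Phi&=(x_1-x_3)\de x_3+(2x_1+x_2-3x_4)\de x_4,\\
\omega_1-\mathrm d\Phi&=-(2x_1-x_3-x_4)\de x_2-(x_1-x_2+x_3-x_4)\de x_3+(2x_2+x_3-3x_4)\de x_4 .
\end{align*}
The first form is non-negative along $x$, so
\[
\int_0^{t_1}\omega_0+\int_{t_1}^{t_2}\omega_1\ \ge\ \Phi(x(t_2))+\int_{t_1}^{t_2}(\omega_1-\mathrm d\Phi).
\]
The second form has no $\mathrm dx_1$ term, and its coefficients are non-increasing in $x_1$. Hence the right-hand side does not increase when $x_1$ is replaced on $[t_1,t_2]$ by the constant $X:=x_1(t_2)$. After this replacement it equals
\[
\Phi\bigl(X,x_2(t_1),x_3(t_1),x_4(t_1)\bigr)+\Bigl[(X-x_2)(X-x_3)\Bigr]_{t_1}^{t_2}-\int_{t_1}^{t_2}(X-x_2)\de x_4 .
\]
Since $x_2\ge\max\{x_2(t_1),x_4\}$ on $[t_1,t_2]$, the last integral is at most $(a+d_2)d_4-\frac12n^2$. On $[t_2,t_3]$ we have $x_3\ge x_3(t_2)$, and therefore
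\[
\int_{t_2}^{t_3}\omega_2'\ \ge\ -\Bigl[\bigl(x_1-x_3(t_2)\bigr)\bigl(x_2-x_3(t_2)\bigr)\Bigr]_{t_2}^{t_3}=(a+b)b-(B+c^*)B .
\]
Adding these estimates gives
\[
J\ge(a+d_2)(c_0-d_4)+(b_0+c_0)^2+\tfrac12c_0^2+(a+b)^2-(a+d_2)^2+\tfrac12n^2-(B+c^*)B .
\]
By \eqref{eq:rel}, we have $b_0^2+b^2=2b_0b+(d_2-d_3)^2$, $2b_0+d_2=b_0+b+d_3$ and $c_0+d_3=c+d_4$. With these identities, the bound becomes
\begin{equation}\label{eq:half}
J+2N\ge\tfrac12\bigl(c^2-(c^*)^2\bigr)-(B+c^*)B+Z,
\end{equation}
where
\begin{align*}
Z&:=a(2b_0+c_0-2d_3-d_4)+R,\\
R&:=c_0^2+\tfrac12\bigl((c^*)^2+d_3^2+d_4^2+n^2\bigr)+c_0(b_0+b)+2b_0b+(c+d_2+2d_3)d_4+2e_2(d_3+d_4).
\end{align*}

\emph{Step 3: Two estimates for $Z$.}
Put $E:=\frac78c_0^2+\frac12(d_3-c^*)_+^2$. We claim that
\begin{equation}\label{eq:Z}
Z\ge E-(B+c^*)c\qquad\text{and}\qquad Z\ge E+(B+c^*)(2B+c-2S).
\end{equation}
For the first estimate, \eqref{eq:rel} gives $B+c^*=a+b+e_1\ge a$ and $a\le c^*+e_2$. Thus
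\[
Z+(B+c^*)c\ \ge\ R+a(2b_0+2c_0-d_3-2d_4)\ \ge\ R-(c^*+e_2)(d_3+2n).
\]
Since $n\le\min\{d_2,d_4\}$, we also have $R\ge c_0^2+\frac12(c^*)^2+\frac12(d_3+2n)^2+e_2(d_3+2n)$. Hence
\[
Z+(B+c^*)c\ge c_0^2+\tfrac12(d_3+2n-c^*)^2\ge E .
\]
For the second estimate, let $Y:=2b_0+c_0-d_3-d_4=2b-2d_2+c$, so that $2B+c-2S=Y-2e_1$. Using $Y\le2b_0+c_0$, $2b-Y\ge-c_0-d_3$ and $a+e_1=c^*+e_2$, we get
\begin{align*}
Z-(B+c^*)(2B+c-2S)&=R-ad_3-bY+e_1(2a+2b+2e_1-Y)\\
&\ge R-(c^*+e_2)d_3-b(2b_0+c_0)+e_1(2e_1-c_0)\\
&\ge c_0^2+\tfrac12(d_3-c^*)^2-\tfrac18c_0^2\ \ge\ E .
\end{align*}

\emph{Step 4: Conclusion.}
Let $s:=\min\{S,B+c\}$. Insert into \eqref{eq:half} the first estimate of \eqref{eq:Z} if $S\ge B+c$, and the second one otherwise. In both cases,
\[
J+2N\ge\tfrac12\bigl(c^2-(c^*)^2\bigr)+(B+c^*)(B+c-2s)+E .
\]
We add the same inequality for the reversed data and use $SS^*\ge ss^*$ in \eqref{eq:split}. The terms $\pm\frac12(c^2-(c^*)^2)$ cancel, and we arrive at
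\[
K\ \ge\ 2(B+c-s)(B+c^*-s^*)+E+E^*+2d_3d_3^*\ \ge\ 0 .
\]

Suppose that $K=0$. Then $c_0=c_0^*=0$, $d_3\le c^*$, $d_3^*\le c$ and $d_3d_3^*=0$. By \eqref{eq:rel}, also $c\le d_3$ and $c^*\le d_3^*$. Thus $d_3=d_3^*=0$. Now $c_0=d_3=0$ means that $x_4(t_1)=x_3(t_1)=x_3(t_2)$, and $c_0^*=d_3^*=0$ means that $x_1(t_4)=x_2(t_4)=x_2(t_3)$. Since $x_i(t_j)=F_i(z_j)$, the proof is complete.
\end{proof}

\end{document}
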